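# Instance-Optimal Recovery of Probability Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $M\times M$ probability matrix $\mathbb B$ from sparse counts. Huang, Kakade, Kong and Valiant showed that $O(M)$ samples suffice under a particular low rank assumption. They asked how structure in general can be exploited, when sparse data suffice, and whether low rank approximations of arbitrary matrices can be recovered.

We show that in the sparse regime a single estimator exploits all structure that is invariant under relabeling. It is told nothing about $\mathbb B$. With $o(M)$ extra samples and $o(1)$ extra KL risk, it matches an oracle that knows every entry of $\mathbb B$ up to a permutation of the rows and of the columns. If the entries are at most $T/M^2$, this holds up to $\frac{e}{2T}M\log M$ samples, and the constant is sharp. For tensors of order $k$, the sharp constant is $\frac{e}{kT}$.

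We also determine which of these matrices can be recovered from $O(M)$ samples: exactly those that are close to bounded rank. Finally, we give a polynomial time algorithm that recovers an arbitrary probability matrix from $O_{R,\epsilon}(M)$ samples, with $\ell_1$ error at most $\epsilon$ plus twice that of the best rank $R$ approximation. The factor two is optimal.

## 1 Introduction

Suppose that pairs of words are drawn from an unknown $M\times M$ probability matrix $\mathbb B$, and that each word is seen only a few times. Almost every pair is then unobserved, so any useful estimate must rely on structure. Which structure should we look for? How much is lost by not knowing the right model? Is there a kind of structure, other than low rank, that makes recovery possible from so little data?

Huang, Kakade, Kong and Valiant [HKKV18] began this study with a class of low rank matrices. They proposed it as a first step towards optimal estimators for general structured matrices and tensors, and towards low rank approximation of matrices that satisfy no model. Later work has improved the rates for low rank models. A model-by-model approach cannot say whether some other model would have done better on the matrix at hand.

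We therefore compare with an oracle that is given $\mathbb B$ itself, with only the names of the words removed. It knows the rank, the communities, any latent geometry, and all numerical parameters. For distributions over single words, such an oracle can be matched [OS15, VV16]. There the oracle knows only a histogram, which has a short approximate description. For pairs, it knows an unlabeled weighted graph with $M^2$ parameters, far more than the number of samples.

This knowledge nevertheless turns out to be worth only $o(M)$ samples, until the data about one word can carry half of the $\log M$ nats needed to name it. Past that point, matching the oracle can require polynomially more data.

### 1.1 Problem Formulation

We work with arrays of a fixed order $k\ge2$. Matrices are the case $k=2$.

- $\mathbb B$ is a probability distribution on $[M]^k$, from which we observe independent draws $X_1,\dots,X_N$.
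- $\mathcal B_T$ is the set of such arrays with all entries at most $T/M^k$.
- A *relabeling* $g$ is a $k$-tuple of permutations of $[M]$, one for each mode. The relabeled array is $\mathbb B^g$.
- An array is *$K$-block* if each mode can be split into at most $K$ classes so that the array is constant on every product of classes. These products are its *cells*.

The *oracle risks* are
$$
\mathrm{opt}_{\rm KL}(\mathbb B,n)=\inf_{\widetilde{\mathbb B}}\ \mathbb E\,\mathrm{KL}(\mathbb B^g\|\widetilde{\mathbb B}),
\qquad
\mathrm{opt}_{1}(\mathbb B,n)=\inf_{\widetilde{\mathbb B}}\ \mathbb E\,\|\mathbb B^g-\widetilde{\mathbb B}\|_1 .
$$
Here $g$ is uniformly random, and $\widetilde{\mathbb B}$ is any function of $\mathbb B$ and of $n$ draws from $\mathbb B^g$. In the first infimum it is a probability array, and in the second it may be any real array. Both risks are nonincreasing in $n$. They are at most the corresponding minimax risks of any class that contains $\mathbb B$ and is closed under relabeling.

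**Notation.** Logarithms are natural, $\|\cdot\|_1$ is the entrywise norm, and $U$ is the uniform array. A *slice* is obtained by fixing the index in one mode. For a set $E$ of positions, $Q(E)$ is the sum of the entries of $Q$ over $E$. The Rényi divergence is $D_{1+s}(P\|Q)=\frac1s\log\sum P^{1+s}Q^{-s}$. Asymptotic statements refer to $M\to\infty$.

### 1.2 Main Results

Define
$$
N^*=\frac{e}{kT}\,M\log M .
$$

**Theorem 1.1 (Instance optimality).** *Fix $k\ge2$ and $\gamma\in(0,1)$. There is $c>0$ such that the following holds for large $M$. Let $\mathbb B\in\mathcal B_T$ and $1\le m\le N\le(1-\gamma)N^*$. Then the output $\widehat{\mathbb B}$ of Algorithm 1 satisfies*
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\mathbb B\|\widehat{\mathbb B})&\le \mathrm{opt}_{\rm KL}(\mathbb B,N-m)+\Delta,\\
\mathbb E\,\|\mathbb B-\widehat{\mathbb B}\|_1&\le 2\,\mathrm{opt}_1(\mathbb B,N-m)+\sqrt{2\Delta},
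\end{aligned}\tag{1}
$$
*where $\Delta=M^{1-c}/m$.*

The algorithm is not told $T$ or $\gamma$, and $T$ may grow with $M$. With $m=\lceil M/\log M\rceil$, it uses $o(M)$ more samples than the oracle and has polynomially small excess KL risk. In this sense it attains the minimax risk of every relabeling-invariant subclass of $\mathcal B_T$ simultaneously, with leading constant one. The same holds for the Bayes risk of every relabeling-invariant prior on $\mathcal B_T$. This includes the regime of a constant number of samples per word, where these risks need not vanish and usually have no known formula.

The threshold cannot be raised.

**Theorem 1.2 (Sharpness).** *Fix $k\ge2$, $T>1$ and $\gamma>0$, and let $N=\lceil(1+\gamma)N^*\rceil$. There are $c>0$ and families $\mathcal F_M\subset\mathcal B_T$ such that:*

1. *$\mathrm{opt}_{\rm KL}(\mathbb B,N)$ and $\mathrm{opt}_1(\mathbb B,N)$ are $o(1)$, uniformly over $\mathcal F_M$.*
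2. *For large $M$, every estimator that uses $M^{1+c}$ samples has $\ell_1$ risk and KL risk at least $c$ on some member of $\mathcal F_M$.*

For low rank matrices, neither the bound on the entries nor the upper bound on $N$ is needed.

**Proposition 1.3 (Low rank, arbitrary marginals).** *There is an absolute constant $c>0$ such that the following holds. If $\mathbb B$ is a probability matrix of rank at most $c\log M/\log\log M$ and $N\ge M$, then (1) holds with $m=\lceil N/\log M\rceil$ and $\Delta=O(1/\log M)$.*

#### 1.2.1 When Is Recovery Possible?

The remaining results concern matrices. Let $b_K(\mathbb B)$ be the $\ell_1$ distance from $\mathbb B$ to the nearest $K$-block probability matrix.

**Theorem 1.4.** *For $T\ge1$ and $\epsilon\in(0,1)$ there is $C=C(T,\epsilon)$ such that every $\mathbb B\in\mathcal B_T$ and every integer $d\ge1$ satisfy*
$$
\tfrac14\,b_{\lceil e^{Cd}\rceil}(\mathbb B)-\epsilon\ \le\ \mathrm{opt}_1(\mathbb B,dM)\ \le\ 3\,b_{\lfloor e^{d/C}\rfloor}(\mathbb B)+\epsilon .
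$$

Up to constant factors in accuracy and sample size, the number of samples needed per word is thus the logarithm of the number of word classes needed to approximate $\mathbb B$.

#### 1.2.2 Efficient Recovery of Arbitrary Matrices

Algorithm 1 takes exponential time. The next theorem gives an efficient algorithm and places no assumption on $\mathbb B$. Let $\mathcal L_K$ be the set of real matrices whose rows all lie on a union of $K$ lines through the origin.

**Theorem 1.5.** *For every probability matrix $\mathbb B$, Algorithm 2 uses $N=M\cdot\mathrm{poly}(K/\epsilon)$ samples and $\mathrm{poly}(N)$ time. With probability at least $1-\epsilon2^{-M}$, it returns a probability matrix satisfying*
$$
\|\mathbb B-\widehat{\mathbb B}\|_1\le2\inf_{L\in\mathcal L_K}\|\mathbb B-L\|_1+O(\epsilon).
$$
*In particular, $M(2/\epsilon)^{O(R)}$ samples suffice for*
$$
\|\mathbb B-\widehat{\mathbb B}\|_1\le2\min_{\mathrm{rank}(L)\le R}\|\mathbb B-L\|_1+\epsilon .
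$$

The rank of the output may exceed $R$, but it is bounded independently of $M$.

**Corollary 1.6.** *For $\mathbb B\in\mathcal B_T$, Algorithm 2 achieves expected $\ell_1$ error at most $2\,\mathrm{opt}_1(\mathbb B,dM)+\epsilon$ from $Me^{C(T,\epsilon)d}$ samples.*

For a family of matrices in $\mathcal B_T$ with $T$ fixed, the following are therefore equivalent, each being required at every fixed accuracy:

- The oracle recovers the matrices from $O(M)$ samples.
- They are approximated in $\ell_1$ by matrices of rank $O(1)$.
- Algorithm 2 recovers them from $O(M)$ samples in polynomial time.

Two lower bounds complement these guarantees.

**Proposition 1.7.** *With $o(M^{4/3})$ samples, no estimator can replace the factor $2$ in Theorem 1.1, Theorem 1.5 or Corollary 1.6 by a smaller constant. This holds already for matrices with $T=3$ and $R=1$.*

**Proposition 1.8.** *Assume the Kesten–Stigum hypothesis stated in Appendix C.*

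1. *There is $c>0$ such that, for every fixed large power of two $K$, every polynomial time estimator with $cMK$ samples has $\ell_1$ risk at least $\frac12-o(1)$ on some $K$-block matrix in $\mathcal B_3$.*
2. *For all $C,t\ge1$ there is $\epsilon>0$ such that, for infinitely many $R$, no polynomial time estimator with $MR^t$ samples guarantees error $C\min_{\mathrm{rank}(L)\le R}\|\mathbb B-L\|_1+\epsilon$.*

This is our only conditional result. By Theorem 1.4, part 1 makes the exponential dependence on $d$ in Corollary 1.6 necessary. Part 2 excludes a polynomial dependence on $R$ in Theorem 1.5. We do not know whether that dependence must be exponential.

### 1.3 Related Work

**Low Rank Distributions.** Jain and Orlitsky [JO20] improved on [HKKV18], learning every rank $R$ probability matrix in polynomial time from $O(MR\epsilon^{-2}\log^2(R/\epsilon))$ samples. Multi-view matrices and tensors are studied in [CKT24, TCKTZ26]. These are worst-case rates over low rank classes. Theorem 1.1 holds array by array, and Theorem 1.5 allows misspecification at a cost that does not grow with the rank.

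**Instance-Optimal Learning.** The relabeling oracle for single words is due to Orlitsky and Suresh [OS15] for KL loss and to Valiant and Valiant [VV16] for $\ell_1$ loss. Competitive estimation of bigrams is explored in [FOOP20]. To our knowledge, neither a guarantee like Theorem 1.1 nor its threshold was known. The closest technical work is that of Han and Niles-Weed [HN24], who compare a shuffled product of distributions with an i.i.d. mixture. We use their device of writing the second moment of the likelihood ratio as a permanent.

**Block Models and Graphons.** Algorithm 1 is a Bayesian block model of a familiar kind [NS01]; the guarantee is what is new. Oracle inequalities for block approximations of graphons appear in [KTV17, BCCG21]. Their estimation terms do not vanish at constant degree, and their benchmark is a block approximation. In Theorem 1.1, $\mathbb B$ may be far from every matrix with few blocks.

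**Information Theory.** Our proof uses Wyner's soft covering idea [Wyn75] and the passage from redundancy to risk in [YB99]. The constant $e$ comes from the capacity of the peak-limited Poisson channel [Wyn88].

**Agnostic Learning.** Two is the optimal factor for improper hypothesis selection [CDSS14, BKM19], but general selection procedures would face exponentially many candidates here. Algorithm 2 applies multicalibration [HKRR18], in the spirit of omniprediction [GKRSW22], with cut norm tests [FK99, AN06].

## 2 Recovery Algorithms

The obvious way to compete with the oracle is to cover the unlabeled arrays by a net and average over it. This works at low rank. For $\mathcal B_T$ it fails, because even for matrices the net has $e^{\Theta(M^2)}$ elements.

We instead approximate the *law of the relabeled data*. For matrices, the argument has three steps.

1. The counts in one row carry at most about $NT/(eM)$ nats about which row of $\mathbb B$ produced them.
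2. We can therefore replace the $M$ rows by copies of $K\approx e^{NT/(eM)}$ randomly chosen rows, changing the law of the data by only $o(M)$ nats. We then do the same to the columns.
3. The resulting block matrix has about $K^2$ parameters. They cost $o(M)$ nats to learn when $K$ is polynomially smaller than $\sqrt M$, that is, when $N$ is below $N^*$.

This block matrix need not resemble $\mathbb B$, and the algorithm never has to find it. It is enough to average over all block arrays.

> **Algorithm 1.** *Input:* samples $X_1,\dots,X_N$ and an integer $m\le N$.
>
> **Step 1 (Prior).** Define a random block array as follows. Draw $K$ uniformly from $[M]$. In each mode, draw a uniformly random list of $K$ nonnegative class sizes with sum $M$, and a uniformly random assignment of indices to classes of those sizes. Draw the masses of the nonempty cells uniformly from the simplex, and spread each mass evenly over its cell.
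>
> **Step 2 (Prediction).** Let $\widehat{\mathbb B}_n$ be the posterior mean of this array given $X_1,\dots,X_n$.
>
> **Step 3 (Averaging).** Return $\widehat{\mathbb B}=\frac1m\sum_{n=N-m}^{N-1}\widehat{\mathbb B}_n$.

The efficient algorithm maintains an estimate and searches for a rectangle, meaning a set $I\times J$, on which the estimate is biased. It searches separately within each level set of the estimate, which is what yields the factor two.

We use the following theorem of Alon and Naor [AN06]. There are an absolute constant $\rho>0$ and a deterministic polynomial time algorithm that, given a matrix $Z$, finds a rectangle $\mathcal R$ with $|Z(\mathcal R)|\ge\rho\max_{\mathcal R'}|Z(\mathcal R')|$.

> **Algorithm 2.** *Input:* $K$ and $\epsilon\in(0,1)$.
>
> Set $V=\lceil2K/\epsilon^2\rceil$ and $\delta=\epsilon^2/(KV)$. A *batch* consists of $\lceil C(M+\log(1/\delta))/\delta^2\rceil$ fresh samples, for a large absolute constant $C$.
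>
> **Step 1 (Marginals).** Let $\mu$ be the product of the two empirical marginals of one batch. Start with $f_{ij}=0$, and write $Q_{ij}=\mu_{ij}f_{ij}$ throughout.
>
> **Step 2 (Calibration).** Repeat the following at most $\lceil2(V+1)\epsilon/\delta^2\rceil+1$ times. Let $B$ be the empirical distribution of a new batch. For $0\le v\le V$, let $S_v=\{(i,j):v\epsilon\le f_{ij}<(v+1)\epsilon\}$.
>
> - For each $v<V$, apply the Alon–Naor algorithm to $(B-Q)\mathbf 1_{S_v}$, obtaining $\mathcal R_v$. If some $E=\mathcal R_v\cap S_v$ has $|(B-Q)(E)|\ge2\delta$, choose one such $E$. On it, replace $f$ by $\max(f\pm\delta,0)$, using the sign of $(B-Q)(E)$.
> - Otherwise, if $(Q-B)(S_V)\ge2\delta$, decrease $f$ by $\delta$ on $S_V$.
> - Otherwise, stop.
>
> **Step 3.** Return $Q/\|Q\|_1$, or $\mu$ if $Q=0$.

## 3 Proof of Theorem 1.1

In this section, constants may depend on $k$ and $\gamma$, but not on $T$.

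### 3.1 From redundancy to risk

Let $\mathsf P_{\mathbb B}^n=\mathbb E_g(\mathbb B^g)^{\otimes n}$, and let $\mathsf Q^n$ be the law of $n$ draws under the prior of Algorithm 1. The *redundancy* is $\mathrm{Red}_n=\mathrm{KL}(\mathsf P^n_{\mathbb B}\|\mathsf Q^n)$. It is nondecreasing in $n$.

**Lemma 3.1.** *For every $\mathbb B$, the bounds (1) hold with $\Delta=\mathrm{Red}_N/m$.*

*Proof.* The prior is invariant under relabeling. So the algorithm has the same risk on every $\mathbb B^g$, and we may take $g$ to be random.

Let $\overline{\mathbb B}_n=\mathbb E[\mathbb B^g\mid X_1,\dots,X_n]$. The arrays $\overline{\mathbb B}_n$ and $\widehat{\mathbb B}_n$ are the conditional laws of $X_{n+1}$ under $\mathsf P_{\mathbb B}$ and $\mathsf Q$. The chain rule gives
$$
\frac1m\sum_{n=N-m}^{N-1}\mathbb E\,\mathrm{KL}(\overline{\mathbb B}_n\|\widehat{\mathbb B}_n)\le\Delta .\tag{2}
$$
Every estimator $\widetilde{\mathbb B}$ based on $n$ samples satisfies
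$$
\mathbb E\,\mathrm{KL}(\mathbb B^g\|\widetilde{\mathbb B})=\mathbb E\,\mathrm{KL}(\mathbb B^g\|\overline{\mathbb B}_n)+\mathbb E\,\mathrm{KL}(\overline{\mathbb B}_n\|\widetilde{\mathbb B}).
$$
Thus the first term on the right equals $\mathrm{opt}_{\rm KL}(\mathbb B,n)$. The KL bound follows from (2), convexity, and monotonicity of the oracle risk.

For $\ell_1$, Jensen's inequality gives $\mathbb E\|\overline{\mathbb B}_n-\widetilde{\mathbb B}\|_1\le\mathbb E\|\mathbb B^g-\widetilde{\mathbb B}\|_1$. Hence $\mathbb E\|\mathbb B^g-\overline{\mathbb B}_n\|_1\le2\,\mathrm{opt}_1(\mathbb B,n)$. Combine this with (2) and Pinsker's inequality. ∎

**Lemma 3.2.** *If $\mathbb B'$ is a $K$-block probability array and $K\le M$, then pointwise*
$$
\mathsf P^n_{\mathbb B'}\le M(M+1)^{kK}(n+1)^{K^k}\,\mathsf Q^n .
$$

*Proof.* The prior selects $K$ and the class sizes of $\mathbb B'$ with probability at least $M^{-1}(M+1)^{-kK}$. On this event, its classes have the same law as those of $(\mathbb B')^g$.

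Fix the classes, and suppose that there are $L\le K^k$ nonempty cells. Under uniformly random cell masses, all $\binom{n+L-1}{L-1}\le(n+1)^L$ vectors of cell counts are equally likely. Under fixed masses, each has probability at most one. Given the cell counts, the sample has the same law in both cases. ∎

### 3.2 Compressing one mode

Let $P_1,\dots,P_M$ be distributions on a countable set. Their *shuffled product* is
$$
\mathrm{Sh}(P)=\mathbb E_\pi\,P_{\pi(1)}\otimes\cdots\otimes P_{\pi(M)},
$$
where $\pi$ is a uniform permutation. We approximate it in a Rényi divergence of order greater than one, because such approximations can be chained across modes.

**Lemma 3.3.** *Fix $s,\theta\in(0,1]$, and put $u=s\theta/8$ and $t=u/(2+u)$. Suppose that a distribution $\nu$ satisfies $D_{1+s}(P_x\|\nu)\le\iota$ for all $x$. Let $K$ be an integer with $e^\iota M^\theta\le K\le M$. Then some mixture $Q$ of $\nu$ and at most $K$ of the $P_x$ satisfies*
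$$
D_{1+t}\big(\mathrm{Sh}(P)\,\|\,Q^{\otimes M}\big)=O_{s,\theta}(M^{1-u}).
$$

*Proof.* Set $\eta=M^{-u}$ and $F=e^\iota M^{\theta/2}$. Then $1\le F\le M$ and $F/M\le F/K\le\eta^4$.

*Truncation.* Let $h_x=P_x/\nu$. Since $\mathbb E_{P_x}h_x^s\le e^{s\iota}$,
$$
P_x(h_x>F)\le e^{s\iota}F^{-s}=\eta^4,\qquad
\mathbb E_{P_x}\big[h_x^u\mathbf 1_{h_x>F}\big]\le F^u\eta^4\le\eta^3 .
$$
Define $P'_x=(1-\eta)P_x\mathbf 1_{h_x\le F}+\alpha_x\nu$, where $\alpha_x\in[\eta,2\eta]$ makes the total mass one. Then
$$
P'_x\le2F\nu,\qquad P'_x\le P_x+2\eta\nu .\tag{3}
$$
Splitting according to whether $h_x\le F$ gives
$$
\sum P_x^{1+u}(P'_x)^{-u}\le(1-\eta)^{-u}+\eta^{3-u}=1+O(\eta).
$$
By additivity and data processing,
$$
D_{1+u}\big(\mathrm{Sh}(P)\|\mathrm{Sh}(P')\big)=O(\eta M/u).\tag{4}
$$

*Sampling.* Draw $x_1,\dots,x_K$ independently and uniformly from $[M]$. Put $\overline P=\frac1M\sum_xP'_x$ and $\widehat P=\frac1K\sum_lP'_{x_l}$. By (3),
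$$
\mathbb E\sum\frac{(\overline P-\widehat P)^2}{\nu}\le\frac1{KM}\sum_x\sum\frac{(P'_x)^2}{\nu}\le\frac{2F}K\le2\eta^4 .
$$
Fix a choice of the $x_l$ for which $\sum(\overline P-\widehat P)^2/\nu\le2\eta^4$, and set
$$
Q=\frac{\frac1K\sum_lP_{x_l}+3\eta\nu}{1+3\eta}\ \ge\ \frac{\widehat P+\eta\nu}{1+3\eta}.
$$
Using $\overline P^2\le(1+\eta)\widehat P^2+(2/\eta)(\overline P-\widehat P)^2$, we obtain
$$
1\le\sum\frac{\overline P^2}{Q}\le(1+3\eta)(1+\eta+4\eta^2)=1+O(\eta).\tag{5}
$$

*Removing the permutation.* Let $G_{xy}=\sum P'_xP'_y/Q$. Expanding the square gives
$$
\exp D_2\big(\mathrm{Sh}(P')\|Q^{\otimes M}\big)=\mathbb E_{\pi,\pi'}\prod_iG_{\pi(i)\pi'(i)}=\frac{\operatorname{per}G}{M!}.
$$
The entries of $G$ are at most $8F/\eta\le8\eta^3M$ by (3), and their average is the sum in (5). Lemma A.2 therefore gives
$$
D_2\big(\mathrm{Sh}(P')\|Q^{\otimes M}\big)=O(\eta M).
$$
Combine this with (4) using Lemma A.1(b). ∎

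### 3.3 The information in a slice

**Lemma 3.4.** *Let $P$ be a product of $n$ Poisson distributions with means in $[0,A]$, and let $\nu=\mathrm{Poi}(A/e)^{\otimes n}$. For $s\in(0,1]$,*
$$
D_{1+s}(P\|\nu)\le nA\,(1/e+s).
$$

*Proof.* Summing the Poisson series gives
$$
D_{1+s}\big(\mathrm{Poi}(\lambda)\|\mathrm{Poi}(A/e)\big)=\frac{\lambda^{1+s}(e/A)^s-(1+s)\lambda}{s}+\frac Ae .
$$
This is convex in $\lambda$. At $\lambda=0$ it equals $A/e$. At $\lambda=A$ it equals $A(e^s-1-s)/s+A/e\le As+A/e$. Add over the coordinates. ∎

The bound depends only on the peak $A$. It therefore remains valid after slices in other modes have been replaced.

### 3.4 Completing the Proof of Theorem 1.1

Let $A=NT/M^k$, $s=\gamma/(2e)$, $\theta=\gamma/(4k)$ and $K=\lceil M^{(1-\gamma/4)/k}\rceil$. For an array $\Lambda$ with entries in $[0,A]$, let $\Pi_\Lambda$ be the law of an array of independent counts with means $\Lambda$ and Poisson distributions, after a uniformly random relabeling.

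Fix a mode. Each slice has $M^{k-1}$ entries, so Lemma 3.4 bounds the divergence of its counts from $\nu$ by
$$
\iota=\frac{NT}{eM}\Big(1+\frac\gamma2\Big)\le\Big(1-\frac\gamma2\Big)\frac{\log M}{k}.
$$
Thus $e^\iota M^\theta\le K$, and Lemma 3.3 applies to the $M$ slices. The law $Q^{\otimes M}$ that it produces is that of Poisson counts from a random array $\Lambda'$. The slices of $\Lambda'$ are chosen independently from a list consisting of at most $K$ slices of $\Lambda$ and the constant slice $A/e$. Relabeling all modes at random and applying data processing gives
$$
D_{1+t}\big(\Pi_\Lambda\,\|\,\mathbb E\,\Pi_{\Lambda'}\big)=O(M^{1-u}),\tag{6}
$$
uniformly in $\Lambda$.

Start from $\Lambda_0=N\mathbb B$ and apply this operation to modes $1,\dots,k$ in turn. Call the resulting random arrays $\Lambda_1,\dots,\Lambda_k$. Their entries stay in $[0,A]$. Equal slices in one mode remain equal when we operate on another mode, so $\Lambda_k$ is $(K+1)$-block.

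Write $\Pi_j=\mathbb E\,\Pi_{\Lambda_j}$. Since $\sum P^{1+t}Q^{-t}$ is jointly convex in $(P,Q)$, (6) implies $D_{1+t}(\Pi_{j-1}\|\Pi_j)=O(M^{1-u})$. By Lemma A.1(a),
$$
\mathrm{KL}(\Pi_0\|\Pi_j)\le(1+1/t)\,\mathrm{KL}(\Pi_0\|\Pi_{j-1})+O(M^{1-u}).
$$
Hence $\mathrm{KL}(\Pi_0\|\Pi_k)=O(M^{1-u})$.

To return to a fixed sample size, list the counted points in a uniformly random order. Under $\Pi_0$, the length $n$ of the list is $\mathrm{Poi}(N)$, and given $n$ the list has law $\mathsf P^n_{\mathbb B}$. Under $\Pi_k$, its law given $n$ is a mixture of laws $\mathsf P^n_{\mathbb B'}$ in which every $\mathbb B'$ is $(K+1)$-block. The pointwise bound of Lemma 3.2 also holds for such a mixture. Since $N=O(M\log M)$, the chain rule yields
$$
\mathbb E_{n\sim\mathrm{Poi}(N)}\,\mathrm{Red}_n\le\mathrm{KL}(\Pi_0\|\Pi_k)+O(K^k\log M)=O\big(M^{1-u}+M^{1-\gamma/4}\log M\big).
$$
Finally, $\mathrm{Red}_n$ is nondecreasing, and $\Pr(\mathrm{Poi}(N)\ge N)\ge\frac12$ for integer $N$. So $\mathrm{Red}_N\le M^{1-c}$ for some $c>0$ and all large $M$. Lemma 3.1 completes the proof. ∎

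### 3.5 Proof of Proposition 1.3

Let $R$ be the rank and $\eta=\log^{-4}M$. Write each nonzero row as its sum times a probability vector. These vectors lie in the unit ball of an $R$-dimensional normed space, so at most $(3/\eta)^R$ of them form an $\eta$-net for the rest in $\ell_1$. Round each vector to this net. Round each row sum down to a power of $1+\eta$, or to zero if it is below $\eta/M$. This costs $O(\eta)$ in $\ell_1$ and does not increase the rank.

Do the same to the columns, which preserves equality of rows. Then normalize, and mix in $U$ with weight $\eta$. The result $\mathbb B'$ is $K$-block, with $K=(\log M)^{O(R)}\le M^{1/4}$ if $c$ is small. It satisfies $\|\mathbb B-\mathbb B'\|_1=O(\eta)$, and its entries are at least $\eta/M^2$.

Lemma A.1(c) gives $\mathrm{KL}(\mathbb B\|\mathbb B')=O(\log^{-3}M)$. By convexity and Lemma 3.2,
$$
\mathrm{Red}_N\le N\,\mathrm{KL}(\mathbb B\|\mathbb B')+O(\sqrt M\log N)=O(N/\log^2M).
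$$
Apply Lemma 3.1. ∎

## 4 Proof of Theorem 1.2

A small set of special words will transmit their classes through their co-occurrences with the other words. Above $N^*$, the oracle can decode these classes. It can then look up the interactions among special words in a table that is too large to be learned from the sample.

### 4.1 The family

Choose a constant $\beta\in(0,\frac12)$ so small that
$$
k\beta T\le1,\qquad(1-\beta)^{-k}\le T,\qquad(1-\beta)^k(1+\gamma)>1+3\beta .
$$
In each mode, call $\lfloor\beta M\rfloor$ indices *special*, and split them as evenly as possible into $K=\lceil M^{(1+\beta)/k}\rceil$ classes. Call the other indices *anchors*, and split them as evenly as possible into $h=\lceil\log^3M\rceil$ types.

A *code* is a list $C_1,\dots,C_K$ of subsets of $[h]$, each of size $\lfloor h/e\rfloor$. Given a code and a table $\xi\in\{0,1\}^{[K]^k}$, define the entries of $M^k\mathbb B_\xi$ as follows.

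- If all indices are special, the entry is $T$ times the value of $\xi$ at their classes.
- If exactly one index is special, let $z$ be its class. The entry is $T$ when the anchor in the cyclically next mode has its type in $C_z$, and is zero otherwise.
- If all indices are anchors, the entry is the constant that makes $\mathbb B_\xi$ sum to one.
- All other entries are zero.

The first two conditions on $\beta$ place the normalizing constant in $[0,T]$. Hence $\mathbb B_\xi\in\mathcal B_T$. We will fix one code and let $\mathcal F_M$ consist of all the $\mathbb B_\xi$.

### 4.2 The oracle succeeds

Choose the sets $C_z$ independently and uniformly. Suppose first that we know which indices are anchors, and their types.

Fix a special index of class $z$. Among the first $\lfloor(1-\beta)N\rfloor$ samples, consider those in which it occurs with anchors only. Their number is binomial, with mean
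$$
(1+o(1))(1-\beta)^k\frac{NT}{eM}=(1+o(1))(1-\beta)^k(1+\gamma)\frac{\log M}{k}.
$$
With probability $1-o(1)$, there are at least $n_0=\lceil(1+2\beta)(\log M)/k\rceil$ of them. Each reveals a nearly uniform element of $C_z$. Since $n_0^2=o(h)$, the first $n_0$ elements are distinct with probability $1-o(1)$.

The other codewords are independent of these elements. Each contains a given set of $n_0$ elements with probability at most $e^{-n_0}$. As $Ke^{-n_0}=o(1)$, the class $z$ is identified with probability $1-o(1)$.

The failure probability does not depend on $\xi$. Fix a code for which the expected fraction of misidentified indices is $o(1)$. The oracle knows the code and $\xi$, so it can fill in the array from the decoded classes and normalize it. All entries are at most $T/M^k$ before normalization, so the expected $\ell_1$ error is $o(1)$.

The oracle does not actually know the anchors and their types. However, there are at most $(h+1)^{kM}=e^{o(N)}$ possibilities for them. It runs the decoder for each possibility, and selects among the resulting arrays with the remaining samples. By Lemma A.3, the selected array $\widetilde{\mathbb B}$ has expected $\ell_1$ error at most some $\eta=o(1)$. By Lemma A.1(c), $(1-\eta)\widetilde{\mathbb B}+\eta U$ has KL risk $O(\eta\log(T/\eta))=o(1)$.

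### 4.3 Every estimator fails on some member

Draw $\xi$ uniformly, and reveal the code, the classes and the types. Flipping one bit of $\xi$ changes $\mathbb B_\xi$ by $O(K^{-k})$ in $\ell_1$, including the change in normalization. With $n\le M^{1+\beta/2}$ samples, it changes the law of the data by $O(n/K^k)=o(1)$ in total variation.

Each all-special entry is therefore $0$ or $T/M^k$ according to a bit that can be guessed only with advantage $o(1)$. The expected error in that entry is at least $(1-o(1))T/(2M^k)$. Summing gives $\ell_1$ risk at least $(1-o(1))T\beta^k/2$, on average over $\xi$. Pinsker's inequality gives the KL bound. ∎

## 5 Proofs of Theorems 1.4 and 1.5

### 5.1 Recoverable matrices have few row types

**Lemma 5.1.** *Let $\mathbb B\in\mathcal B_T$ be a matrix. Some matrix $L$ with at most $e^{C(T,\epsilon)d}$ distinct rows satisfies $\|\mathbb B-L\|_1\le\mathrm{opt}_1(\mathbb B,dM)+\epsilon$.*

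*Proof.* This is a rate-distortion argument. Take an optimal oracle estimator, namely the entrywise posterior median. Fix a column permutation for which its conditional risk is at most $\mathrm{opt}_1(\mathbb B,dM)$. By renaming columns, assume that this permutation is the identity.

Let $\pi$ be the random row permutation, so that observed row $i$ is row $\pi(i)$ of $\mathbb B$. Let $\mathcal D$ be the sample. Then $I(\pi;\mathcal D)\le dM\,\mathrm{KL}(\mathbb B\|U)\le dM\log T$. By subadditivity of entropy,
$$
\sum_iI(\pi(i);\mathcal D)\le M\log M-H(\pi\mid\mathcal D)\le M+dM\log T .
$$
Choose $i$ uniformly, and put $X=\pi(i)$ and $Y=(i,\mathcal D)$. Then $X$ is uniform and $I(X;Y)\le J:=1+d\log T$.

Let $w(Y)$ be row $i$ of the estimate, and put $\tau(x,w)=M\|\mathbb B_{x,\cdot}-w\|_1$. We have $\mathbb E\,\tau(X,w(Y))\le\mathrm{opt}_1(\mathbb B,dM)$ and $\tau(x,0)\le T$.

Set $\eta=\epsilon/(2T)$, $F=e^{(J+1)/\eta}$ and $K=\lceil F/\eta\rceil$. Let $h(x,y)=\Pr(y\mid x)/\Pr(y)$. Since $\mathbb E(\log h(X,Y))_+\le J+1$, the numbers $a_x=\Pr(h\le F\mid X=x)$ have average at least $1-\eta$.

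Draw $Y_1,\dots,Y_K$ independently from the law of $Y$. For each $x$, accept $Y_l$ with probability $h(x,Y_l)\mathbf 1_{h(x,Y_l)\le F}/F$. The first accepted value, if there is one, has the law of $Y$ given $X=x$ and $h\le F$. With probability $a_x$, take row $x$ of $L$ to be the image of this value under $w$. Otherwise, or if no value is accepted, take it to be zero. Then
$$
\mathbb E\,\tau(x,L_{x,\cdot})\le\mathbb E\big[\tau(x,w(Y))\mid X=x\big]+T\big(1-a_x+a_xe^{-Ka_x/F}\big).
$$
The last term in the parentheses is at most $F/K\le\eta$. Averaging over $x$ gives $\mathbb E\|\mathbb B-L\|_1\le\mathrm{opt}_1(\mathbb B,dM)+\epsilon$. Every outcome $L$ has at most $K+1$ distinct rows. ∎

*Proof of Theorem 1.4.* Let $\mathcal A_r$ average a matrix over the row classes given by Lemma 5.1. This map contracts $\ell_1$ and fixes $L$. Hence $\|\mathbb B-\mathcal A_r\mathbb B\|_1\le2(\mathrm{opt}_1(\mathbb B,dM)+\epsilon)$. The same argument for columns gives a map $\mathcal A_c$. The block probability matrix $\mathcal A_r\mathcal A_c\mathbb B$ is within $4(\mathrm{opt}_1(\mathbb B,dM)+\epsilon)$ of $\mathbb B$. This proves the lower bound.

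For the upper bound, let $K=\lfloor e^{d/C}\rfloor$. The best $K$-block approximation has at most $K^{2M}$ distinct relabelings. Selecting among them by Lemma A.3 gives error $3b_K(\mathbb B)+O(C^{-1/2})$. ∎

### 5.2 Termination of Algorithm 2

The sets $S_v$ in a round are fixed before its batch is drawn, and there are at most $4^M$ rectangles. The number of rounds is $\mathrm{poly}(1/\delta)$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\epsilon2^{-M}$:

- In every round, $|(B-\mathbb B)(\mathcal R\cap S_v)|\le\delta$ for all $\mathcal R$ and $v$.
- The batch in Step 1 estimates the mass of every rectangle to within $\delta$.

We work on this event. The update rules keep $f$ a multiple of $\delta$ in $[0,(V+1)\epsilon)$. So the potential
$$
\Psi(f)=\sum_{i,j}\big(\tfrac12\mu_{ij}f_{ij}^2-\mathbb B_{ij}f_{ij}\big)
$$
starts at zero and is always at least $-(V+1)\epsilon$.

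An update with sign $\sigma$ acts on a set $E$ with $\sigma(\mathbb B-Q)(E)\ge\delta$. If $\sigma=-1$, the positions with $f=0$ do not move. Removing them from $E$ preserves this inequality, because $Q=0$ there. The update therefore changes $\Psi$ by
$$
-\delta\sigma(\mathbb B-Q)(E)+\tfrac12\delta^2\mu(E)\le-\tfrac12\delta^2 .
$$
Thus the algorithm stops within its allotted rounds, and at that time
$$
|(\mathbb B-Q)(\mathcal R\cap S_v)|\le(2/\rho+1)\delta\quad\text{for all }\mathcal R\text{ and all }v<V.\tag{7}
$$
Also $(Q-\mathbb B)(S_V)\le3\delta$. Summing over the levels gives
$$
\|Q\|_1\le1+O(\epsilon).\tag{8}
$$

The bounds on time and sample size follow. By induction, $f$ is constant on the cells generated by the rectangles used so far. This bounds the rank of the output in terms of $K$ and $\epsilon$.

### 5.3 Completing the Proof of Theorem 1.5

Let $r$ and $c$ be the marginals of $\mathbb B$. Let $L\in\mathcal L_K$ have rows that are multiples of $e_1,\dots,e_K$, where $\|e_l\|_1=1$. We modify $L$ in four steps.

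1. Replace by zero each row $i$ whose norm exceeds $2r_i$. This does not increase the error. Row $i$ now has the form $t_ir_ie_{l(i)}$ with $|t_i|\le2$.
2. Round each $t_i$ towards zero to a multiple of $\epsilon$. This costs at most $\epsilon$.
3. Replace by zero each column $j$ with $\sum_l|e_l(j)|>Kc_j/\epsilon$. These columns have total $\mathbb B$-mass at most $\epsilon$, so this costs at most $\epsilon$.
4. Replace negative entries by zero. This does not increase the error.

The entries now have the form $r_ic_j\ell_{ij}$, where $0\le\ell_{ij}\le2K/\epsilon\le V\epsilon$ and $\ell$ has at most $5K/\epsilon$ distinct rows. Put $L'_{ij}=\mu_{ij}\ell_{ij}$. Since $\|\mu-r\otimes c\|_1\le4\delta$,
$$
\|\mathbb B-L'\|_1\le\|\mathbb B-L\|_1+O(\epsilon),\tag{9}
$$
where $L$ denotes the original matrix.

Let $E=\bigcup_{v<V}\big(S_v\cap\{\ell>v\epsilon\}\big)$. Each set $\{\ell>v\epsilon\}$ is a disjoint union of at most $5K/\epsilon$ rectangles. By (7), $|(\mathbb B-Q)(E)|=O(VK\delta/\epsilon)=O(\epsilon)$.

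Outside $E$ we have $\ell\le f$, and inside $E$ we have $\ell>f-\epsilon$. Therefore
$$
\sum(L'-Q)_+\le(L'-Q)(E)+\epsilon\le\sum(L'-\mathbb B)_++O(\epsilon).
$$
Normalization moves $Q$ by $\big|1-\|Q\|_1\big|$, which is at most $1-\|Q\|_1+O(\epsilon)$ by (8). Hence
$$
\begin{aligned}
\|\widehat{\mathbb B}-L'\|_1&\le\|Q-L'\|_1+1-\|Q\|_1+O(\epsilon)\\
&=2\sum(L'-Q)_++1-\|L'\|_1+O(\epsilon)\\
&\le2\sum(L'-\mathbb B)_++1-\|L'\|_1+O(\epsilon)\\
&=\|\mathbb B-L'\|_1+O(\epsilon).
\end{aligned}
$$
The triangle inequality and (9) prove the first claim.

A best rank $R$ approximation $L$ has $\|L\|_1\le2$, since otherwise the zero matrix would be better. The unit sphere of its row space has an $\epsilon$-net of size $K\le(3/\epsilon)^R$. So $L$ is within $2\epsilon$ of $\mathcal L_K$, and rescaling $\epsilon$ proves the second claim. ∎

Corollary 1.6 follows by applying the first claim to the matrix of Lemma 5.1.

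## Appendix A. Auxiliary Lemmas

The following facts are standard.

**Lemma A.1.** *Let $P,Q,S$ be distributions on a countable set.*

*(a) For $t>0$, $\ \mathrm{KL}(S\|Q)\le(1+1/t)\,\mathrm{KL}(S\|P)+D_{1+t}(P\|Q)$.*

*(b) For $u>0$ and $t=u/(2+u)$, $\ D_{1+t}(P\|Q)\le2D_{1+u}(P\|S)+D_2(S\|Q)$.*

*(c) If $P\le HQ$ pointwise, then $\mathrm{KL}(P\|Q)\le(1+\log H)\|P-Q\|_1$.*

*Proof.* For (a), apply $\mathbb E_S\phi\le\mathrm{KL}(S\|P)+\log\mathbb E_Pe^\phi$ to $\phi=t\log(P/Q)$.

For (b), note that $u(1-t)=2t$. Apply Hölder's inequality to the identity $P^{1+t}Q^{-t}=(P^{1+u}S^{-u})^{1-t}(S^2/Q)^t$.

For (c), discard the terms with $P\le Q$. Each remaining term satisfies
$$
P\log\frac PQ=(P-Q)\log\frac PQ+Q\log\frac PQ\le(P-Q)(\log H+1).\qquad∎
$$

**Lemma A.2.** *Let $G$ be an $M\times M$ matrix with entries in $[0,a]$ and average entry $\bar g\ge1$. Then*
$$
\log\frac{\operatorname{per}G}{M!}\le M\log\bar g+2\sqrt{aM}.
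$$

*Proof.* We follow Radhakrishnan's entropy proof of Brégman's theorem [Rad97]. We may assume that the permanent is positive. Draw $\pi$ with probability proportional to $\prod_iG_{i\pi(i)}$, so that
$$
\log\operatorname{per}G=H(\pi)+\sum_i\mathbb E\log G_{i\pi(i)} .
$$
Reveal the values $\pi(i)$ in decreasing order of independent uniform times $t_i\in[0,1]$. Let $Z_i$ be the sum of $G_{ix}$ over the columns $x$ that are still unused just before $\pi(i)$ is revealed. The chain rule and Jensen's inequality give $\log\operatorname{per}G\le\sum_i\mathbb E\log Z_i$.

Given $\pi$ and $t_i$, each column other than $\pi(i)$ is unused with probability $t_i$. So $\mathbb E[Z_i\mid\pi,t_i]\le a+t_i\sum_xG_{ix}$. Applying Jensen's inequality to this expectation, and then to the average over $i$, gives
$$
\log\operatorname{per}G\le M\int_0^1\log(a+tM\bar g)\,dt\le M\log\frac{M\bar g}{e}+M\int_0^1\log\Big(1+\frac a{Mt}\Big)dt .
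$$
Finish with $M!\ge(M/e)^M$ and $\log(1+x)\le\sqrt x$. ∎

**Lemma A.3 (Minimum distance selection [DL01, Chapter 6]).** *Given $L$ distributions $Q_1,\dots,Q_L$ and $n$ independent samples from $P$, one can select a candidate whose expected $\ell_1$ distance from $P$ is at most*
$$
3\min_l\|P-Q_l\|_1+O\big(\sqrt{(\log L)/n}\big).
$$

## Appendix B. Proof of Proposition 1.7

The example is in the spirit of the factor two lower bound of [CDSS14]. Fix a small $\delta>0$. Let the $Z_{ij}$ be independent, equal to $-1$ with probability $\delta/(1+\delta)$ and to $\delta$ otherwise. They have mean zero. Let $\sigma$ be a uniform sign, and let $\mathbb B$ be proportional to $(1+\sigma Z_{ij})$.

With probability $1-o(1)$, the normalizer is $(1+o(1))M^2$ and $\mathbb B\in\mathcal B_3$. The matrix $(1+\sigma\delta)U$ has error $\delta+o(1)$. It has rank one, and the oracle can output it without seeing any samples.

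Give an estimator that uses $N$ samples the independent counts $\mathrm{Poi}(p(1+\sigma Z_{ij}))$, where $p=2\max(N,M)/M^2$. These contain $N$ samples with probability $1-o(1)$.

The first two moments of $1+\sigma Z_{ij}$ do not depend on $\sigma$. Expanding the Poisson probabilities shows that the two laws of one count differ by $O(p^3)$ in total variation. The two laws of the whole array therefore differ by $O(M^2p^3)=o(1)$. Also, the count at a given position is zero with probability $1-O(p)$. So the joint law of the data and $\sigma Z_{ij}$ is within $o(1)$ of a product law.

We may clip the estimate to $[0,3/M^2]$. Since $\sigma Z_{ij}$ is symmetric, the expected error in each entry is at least $(\mathbb E|Z_{ij}|-o(1))/M^2$. The total error is at least $2\delta/(1+\delta)-o(1)$. Its ratio to $\delta$ approaches $2$ as $\delta\to0$. ∎

## Appendix C. Proof of Proposition 1.8

Let $W\ge0$ be a symmetric kernel on a finite set $\Omega$, with all row averages equal to one. Let $\lambda$ be the operator norm of the kernel $W-1$ on $L^2(\Omega)$ with the uniform probability measure. Draw independent uniform types $x_i,y_j\in\Omega$, and observe independent counts $\mathrm{Poi}(dW(x_i,y_j)/M)$.

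**Kesten–Stigum hypothesis.** *There is an absolute constant $c_0>0$ with the following property. Fix $W$ and $d$ with $d\lambda^2\le c_0$. Every polynomial time test that accepts with probability $o(1)$ under the constant kernel also accepts with probability $o(1)$ under $W$.*

This is a bipartite Poisson form, weakened by a constant factor, of the prediction of [DKMZ11]. Kunisky [Kun24, Theorem 1.16] proves the corresponding low degree lower bound for general graph block models. The one-sided formulation and the use of held-out data below follow [DHSS25].

Let $\mathbb B$ be proportional to $(W(x_i,y_j))$, and take $d=c_0/\lambda^2$. We claim that every polynomial time estimator with at most $dM/3$ samples satisfies, with probability $1-o(1)$,
$$
\|\mathbb B-\widehat{\mathbb B}\|_1\ge\tfrac12\,\mathbb E|W-1|-o(1).\tag{10}
$$

To see this, order the counted pairs at random and run the estimator on an initial segment. Let $S=\mathrm{sign}(\widehat{\mathbb B}-U)$. The next $\lfloor dM/3\rfloor$ pairs estimate $\langle S,\mathbb B-U\rangle$ to within $o(1)$. Accept if this estimate exceeds a fixed $\zeta>0$.

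Under the constant kernel, the test accepts with probability $o(1)$. As $\zeta$ is arbitrary, the hypothesis gives $\langle S,\mathbb B-U\rangle\le o(1)$ in probability under $W$. Hence
$$
\|\widehat{\mathbb B}-U\|_1=\langle S,\widehat{\mathbb B}-U\rangle\le\|\widehat{\mathbb B}-\mathbb B\|_1+o(1).
$$
Since $\|\mathbb B-U\|_1\to\mathbb E|W-1|$, the triangle inequality proves (10).

*Part 1.* Let $H$ be the Sylvester–Hadamard matrix of order $K/2$, and take
$$
W=1+\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.
$$
Then $\lambda^2=2/K$ and $\mathbb E|W-1|=1$. Apply (10).

*Part 2.* We match moments, as in lower bounds for robust estimation [DKS17]. We may assume that $t$ is an integer. Let $\Omega=[q]^q$, and let $Z(x,y)$ count the coordinates on which $x$ and $y$ agree. This kernel has rank at most $q^2$. For uniform types, $Z\sim\mathrm{Bin}(q,1/q)$, whose moments are bounded uniformly in $q$.

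Let $p_0,\dots,p_{2t}$ be the Lagrange polynomials for the nodes $0,\dots,2t$. For a positive integer $h$, put $w_a=\mathbb E[(Z-1)p_a(Z/h)]$. Since $\mathbb E(Z-1)=0$, we have $w_a=O_t(1/h)$. Fix $h$ so that $\sum_a|w_a|\le1/(20C)$.

For large $q$, define $\phi(ah)=w_a/\Pr(Z=ah)$ for $0\le a\le2t$, and $\phi=0$ elsewhere. Then $\phi$ is bounded uniformly in $q$, and $\mathbb E|\phi(Z)|\le1/(20C)$. By interpolation, $Z-1-\phi(Z)$ is orthogonal to every polynomial in $Z$ of degree at most $2t$.

Choose $\delta>0$, independent of $q$, such that
$$
W=1+\delta\big(Z-1-\phi(Z)\big)\ge0 .
$$
The eigenspaces of $W$ are the Fourier levels of $[q]^q$. The eigenvalue at level $l$ is the correlation of $W$ with a Krawtchouk polynomial of degree $l$ in $Z$, so it vanishes for $1\le l\le2t$. Level $l$ has dimension at least $(q-1)^l$, and $\mathbb E(W-1)^2=O(1)$. Hence $\lambda^2=O(q^{-2t-1})$.

Put $R=q^2+1$. For large $q$, (10) applies to $MR^t$ samples. Since $\mathbb E|Z-1|=2\Pr(Z=0)\ge\frac12$, it forces an error of at least $\delta/5$. The kernel $1+\delta(Z-1)$ gives a matrix of rank at most $R$ within $\delta/(20C)+o(1)$ of $\mathbb B$. Taking $\epsilon=\delta/10$ completes the proof. ∎

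## References

[AN06] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[BCCG21] C. Borgs, J. Chayes, H. Cohn and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.*, 2021.

[BKM19] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[CDSS14] S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.

[CKT24] J. Chhor, O. Klopp and A. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209.

[DHSS25] J. Ding, Y. Hua, L. Slot and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024.

[DKMZ11] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

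[DKS17] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[FOOP20] M. Falahatgar, M. Ohannessian, A. Orlitsky and V. Pichapati. Towards competitive N-gram smoothing. *AISTATS*, 2020.

[GKRSW22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

[HKKV18] Q. Huang, S. Kakade, W. Kong and G. Valiant. Recovering structured probability matrices. *ITCS*, 2018. arXiv:1602.06586.

[HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[HN24] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

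[JO20] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020. arXiv:2010.00064.

[KTV17] O. Klopp, A. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.

[Kun24] D. Kunisky. Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models. arXiv:2412.21155.

[NS01] K. Nowicki and T. Snijders. Estimation and prediction for stochastic blockstructures. *J. Amer. Statist. Assoc.*, 2001.

[OS15] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.

[Rad97] J. Radhakrishnan. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

[TCKTZ26] R. Tang, J. Chhor, O. Klopp, A. Tsybakov and A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.

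[VV16] G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

[Wyn75] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

[Wyn88] A. Wyner. Capacity and error exponent for the direct detection photon channel, Part I. *IEEE Trans. Inform. Theory*, 1988.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
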